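\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Mn}{\mathcal M_{\rm n}}
\newcommand{\U}{\mathcal U}
\newcommand{\LL}{\mathcal L}
\newcommand{\e}{\varepsilon_h}
\newcommand{\vs}{\varsigma}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Sharp Error Bounds for a Markov Chain Approximation of a Controlled Hybrid Stochastic SIS Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns the Markov chain approximation proposed by Tran and Yin for controlling a regime-switching SIS epidemic, without vaccination, up to its eradication time. Their main theorem gives pointwise convergence of the value functions with no rate. We prove that the error at each initial state is $O(h+\omega(h))$, where $h$ is the mesh size and $\omega$ is the modulus of continuity of the cost, provided that no regime is tangent. A regime is tangent if it has no noise and its drift under maximal treatment vanishes at the eradication threshold. The computed feedback is optimal up to an error of the same order. Lipschitz costs thus give order one, which is best possible. Noiseless regimes and all positive discount rates are allowed. The bounds are uniform in the state if every noisy regime has a positive removal rate. With tangent regimes, changing one boundary transition yields the same bounds. For the unchanged chain and Lipschitz costs that are positive at the threshold, the worst-case order is determined by a Perron eigenvalue and can be arbitrarily small.
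\end{abstract}

\noindent{\bf Key words.} Degenerate switching diffusion; SIS epidemic model; Markov chain approximation; rate of convergence; near-optimal feedback; tangency.

\medskip
\noindent{\bf Brief Title.} Error Bounds for a Hybrid SIS Model

\section{Introduction}

This work studies the accuracy of a numerical method for controlling an epidemic in a random environment. In an SIS model, recovery confers no immunity, so the infected fraction of the population describes the epidemic. Random contact rates were introduced in \cite{Gray11}, and abrupt changes of the environment in \cite{Gray12}. Tran and Yin \cite{TY} combined the two effects, added a treatment control, and minimized the discounted cost incurred before the infected fraction falls to a threshold $\xi$. Using the method of Kushner and Dupuis \cite{KD} and its switching version \cite{SYZ}, they built a controlled Markov chain on a grid of mesh $h$. Their main result \cite[Theorem 3.6]{TY} is that its value function $V^h$ converges pointwise to the true value function $V$. It gives no rate, and it does not estimate the cost of using the computed control in the original system.

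Error bounds for related schemes have a long history. Song and Yin \cite{SY} obtained rates for exit problems of nondegenerate switching diffusions. For degenerate Bellman equations with Lipschitz data, the order $h^{1/2}$ is due to Krylov \cite{Kr}, and in domains to Dong and Krylov \cite{DK}. General monotone schemes are treated in \cite{BJ,PRR}, and boundary-stopped cubature schemes in \cite{XY}. First-order bounds are known for smoother solutions. Inoue et al.\ \cite{In} prove one for the upwind scheme for deterministic control on a circle when the value function has Lipschitz derivatives. Tang \cite{Ta} proves one for a semi-Lagrangian scheme for a system with locally $W^{2,\infty}$ solutions. Pradhan and Rathia \cite{PR} establish asymptotic optimality of discretized policies for nondegenerate switching diffusions on a finite horizon.

These results do not cover the SIS problem. Its noise vanishes when everyone is infected, and may be absent altogether in some regimes, as in the examples of \cite{TY}. The discount rate may be much smaller than the Lipschitz constant of the drift. Moreover, the threshold may be unreachable in some regimes. Then $V$ need not take its boundary value, and the boundary barriers assumed in \cite{DK,PRR,XY} do not exist.

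We work with the chain and the standing assumptions of \cite{TY}. Call a regime \emph{tangent} if it has no noise and its drift under maximal treatment is zero at $\xi$. If no regime is tangent, we show that the error in the value and the loss of the computed feedback are both $O(h+\omega(h))$ at each initial state, where $\omega$ is the modulus of continuity of the cost (Theorem \ref{main}). The bound is uniform in the state if all noisy regimes have positive removal rates. For Lipschitz costs the order is one, twice that of the general degenerate theory, and it cannot be improved. No regularity of $V$ is assumed.

In a tangent regime the chain can eradicate the disease although the original system cannot. Suppressing one transition restores the bound (Theorem \ref{corr}). For the unchanged chain and costs positive at $\xi$, we bound the additional error in terms of a spectral exponent, and we show that this exponent is attained (Theorem \ref{tang}).

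The proofs rest on two features of the model. First, the per capita growth rate is nonincreasing, which leads to a discrete Lipschitz estimate for every discount rate. Second, in one dimension the slope of $V^h$ on a cell enters the scheme at both ends of the cell, once for each sign of the drift. In noiseless regimes we can therefore use linear interpolation in place of the mollification that limits the general theory to order $1/2$.

Section \ref{sec:for} states the control problem. Section \ref{sec:alg} describes the algorithm and gives the main theorem. Section \ref{sec:tan} treats tangent regimes, Section \ref{sec:ex} contains examples, and Section \ref{sec:rem} closes with remarks. The proofs of the theorems are collected in an appendix.

\section{Formulation}\label{sec:for}

Fix a filtered probability space satisfying the usual conditions. Relative to its filtration, let $w(\cdot)$ be a standard Brownian motion and let $\alpha(\cdot)$ be a Markov chain on $\M=\{1,\dots,m_0\}$ with generator $\Lambda=(\Lambda_{\ell\iota})$, independent of $w(\cdot)$. A control $C(\cdot)$ is admissible if it is progressively measurable with values in a set $\U$. The infected fraction solves
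\begin{equation}\label{sde}
dI=b(I,\alpha,C)\,dt+\sigma_\alpha I(1-I)\,dw,\qquad I(0)=x,\quad\alpha(0)=\ell,
\end{equation}
where
\[
b(x,\ell,c)=x\,g(x,\ell,c),\qquad g(x,\ell,c)=\lambda_\ell(1-x)-\mu_\ell-\gamma_\ell-c .
\]
Here $\lambda_\ell$, $\mu_\ell$, $\gamma_\ell$ are the contact, death, and recovery rates. Put $a(x,\ell)=\sigma_\ell^2x^2(1-x)^2$. Given $\xi\in(0,1)$ and $\delta>0$, let $\tau=\inf\{t\ge0:I(t)\le\xi\}$, and for $x\in(\xi,1)$ define
\[
J(x,\ell,C)=\E\int_0^\tau e^{-\delta t}F(I(t),\alpha(t),C(t))\,dt,\qquad V(x,\ell)=\inf_CJ(x,\ell,C).
\]
We keep the assumption of \cite{TY}.
\begin{itemize}
\item[(A)] The rates $\lambda_\ell,\mu_\ell,\gamma_\ell$ are nonnegative. The set $\U\subset[0,\infty)$ is compact and contains $0$. The cost $F:[0,1]\times\M\times\U\to[0,\infty)$ is continuous.
\end{itemize}
For every admissible control, \eqref{sde} has a unique solution, which stays in $(0,1)$. Indeed, the coefficients are locally Lipschitz, and the Lyapunov function $\Psi(x)=1/x+1/(1-x)$ used in \cite{TY} satisfies $\frac12a\Psi''+b\Psi'\le K\Psi$ uniformly in $c$.

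Let $\bar c=\max\U$. In the spirit of Fichera's classification of boundary points, we divide the regimes into four sets:
\begin{align*}
\Mn&=\{\ell:\sigma_\ell\ne0\},&\M_-&=\{\ell:\sigma_\ell=0,\ b(\xi,\ell,\bar c)<0\},\\
\M_0&=\{\ell:\sigma_\ell=0,\ b(\xi,\ell,\bar c)=0\},&\M_+&=\{\ell:\sigma_\ell=0,\ b(\xi,\ell,\bar c)>0\}.
\end{align*}
The tangent regimes form $\M_0$. We call a regime \emph{open} if it belongs to $\Mn\cup\M_-$, and \emph{closed} otherwise.

\begin{rem}
The following condition is used only to make the estimates uniform near $x=1$.
\begin{itemize}
\item[(B)] The removal rate $\mu_\ell+\gamma_\ell$ is positive for every $\ell\in\Mn$.
\end{itemize}
It holds whenever the mean infectious periods $1/\gamma_\ell$ are finite. We write
\[
\Theta_h(x)=1\ \text{ if (B) holds},\qquad\Theta_h(x)=1+\log\frac2{1-x+h}\ \text{ otherwise}.
\]
In both cases $\Theta_h$ is bounded on compact subsets of $[\xi,1)$, uniformly in $h$.
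\end{rem}

\section{Numerical Algorithm}\label{sec:alg}

\subsection{The Approximating Chain}

Let $h=1/N$ with $N$ an integer, which ensures that the chain below stays in $[0,1]$. Put $x_k=kh$, $k_0=\min\{k:x_k>\xi\}$, and $S_h=\{x_{k_0},\dots,x_N\}\times\M$. Write $b^\pm=\max\{\pm b,0\}$ and $Q=a+h|b|-h^2\Lambda_{\ell\ell}+h$, all evaluated at $(x_k,\ell,c)$. Under the control $c$, the chain of \cite{TY} moves from $(x_k,\ell)$ with probabilities
\[
P^c(x_{k\pm1},\ell)=\frac{a/2+hb^\pm}{Q},\qquad P^c(x_k,\iota)=\frac{h^2\Lambda_{\ell\iota}}Q\quad(\iota\ne\ell),\qquad P^c(x_k,\ell)=\frac hQ .
\]
The step takes time $\Delta t=h^2/Q\le h$, and the chain is stopped at $x_{k_0-1}$. Its value function solves the dynamic programming equation
\begin{equation}\label{dp}
V^h(x_k,\ell)=\min_{c\in\U}\Big[e^{-\delta\Delta t}\sum_{(y,\iota)}P^c(y,\iota)V^h(y,\iota)+F(x_k,\ell,c)\Delta t\Big]\quad\text{on }S_h,
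\end{equation}
with $V^h(x_{k_0-1},\cdot)=0$. The right side is a monotone contraction, so the solution is unique. Let $c^h(k,\ell)$ be any minimizer in \eqref{dp}.

\subsection{The Computed Feedback}\label{sec:fb}

For $x\in(\xi,1)$, let $x^h$ be the smallest grid point with $x^h\ge x$. We track the last grid point visited by $I(\cdot)$, as in the classical Skorokhod embedding of a random walk. Define $\nu(0)$ by $x_{\nu(0)}=x^h$. Keep $\nu$ constant until $|I(t)-x_\nu|=h$, reset it so that $x_\nu=I(t)$, and repeat. For $t<\tau$ we have $k_0\le\nu(t)\le N$ and $|I(t)-x_{\nu(t)}|<h$. The computed feedback is
\begin{equation}\label{fb}
C^h(t)=c^h(\nu(t),\alpha(t))\quad\text{for }t<\tau,\qquad C^h(t)=0\quad\text{for }t\ge\tau .
\end{equation}
The controlled process is constructed from one reset to the next. Resets cannot accumulate in finite time, because an It\^o process with bounded coefficients has a limit at any such time. Hence $C^h$ is admissible.

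\subsection{Convergence Results}

Define
\[
\omega(h)=\sup\{|F(x,\ell,c)-F(y,\ell,c)|:|x-y|\le h,\ \ell\in\M,\ c\in\U\},\qquad\e=h+\omega(h).
\]
The following is the main result.

\begin{thm}\label{main}
Assume {\rm(A)} and $\M_0=\emptyset$. There are $K,h_0>0$ such that for all $h=1/N\le h_0$, $x\in(\xi,1)$, and $\ell\in\M$,
\begin{align}
|V^h(x^h,\ell)-V(x,\ell)|&\le K\e\Theta_h(x),\label{est1}\\
0\le J(x,\ell,C^h)-V(x,\ell)&\le K\e\Theta_h(x).\label{est2}
\end{align}
The constants depend only on the coefficients of \eqref{sde}, on $\Lambda,\bar c,\xi,\delta$, and on an upper bound for $F$. In particular, if {\rm(B)} holds and $F$ is Lipschitz in $x$ uniformly in $c$, both errors are $O(h)$ uniformly in $(x,\ell)$.
\end{thm}

Example \ref{ex:sharp} shows that the order is sharp for Lipschitz and for H\"older costs.

\section{Models with Tangent Regimes}\label{sec:tan}

In a tangent regime, maximal treatment gives the drift $-\lambda_\ell x(x-\xi)$. If $\lambda_\ell>0$, the state approaches $\xi$ without reaching it, whereas the chain crosses $\xi$ with positive probability. Define the \emph{corrected chain} by replacing, for $\ell\in\M_0$, the step from $(x_{k_0},\ell)$ to $(x_{k_0-1},\ell)$ with a step from $(x_{k_0},\ell)$ to itself. Let $\widehat V^h$ and $\widehat C^h$ be defined by \eqref{dp} and \eqref{fb} for this chain.

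\begin{thm}\label{corr}
Under {\rm(A)} alone, the conclusions of Theorem \ref{main} hold for $\widehat V^h$ and $\widehat C^h$.
\end{thm}

To measure the error of the unchanged chain, suppose that $\M_0\ne\emptyset$ and put
\[
H(\theta)=(\Lambda_{\ell\iota})_{\ell,\iota\in\M_0}+\theta\xi\,{\rm diag}(\lambda_\ell)_{\ell\in\M_0},\qquad\theta\ge0 .
\]
Let $s(\theta)$ be the largest real part of an eigenvalue of $H(\theta)$. By Perron--Frobenius theory \cite[Chapter 2]{BP}, $s(\theta)$ is an eigenvalue with a nonnegative eigenvector. This vector is positive if $H(0)$ is irreducible, which includes the case $|\M_0|=1$. Also, $s$ is continuous and nondecreasing, and $s(0)\le0$. Define
\[
\kappa=\sup\{\theta\ge0:s(\theta)<\delta\}\in(0,\infty].
\]
For example, $\kappa=(\delta-\Lambda_{\ell\ell})/(\lambda_\ell\xi)$ when $\M_0=\{\ell\}$. Let $\Gamma_\theta(h)$ equal $h^\theta$ if $\theta<1$, $h\log(1/h)$ if $\theta=1$, and $h$ if $\theta>1$.

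\begin{thm}\label{tang}
Assume {\rm(A)} and $\M_0\ne\emptyset$.
\begin{itemize}
\item[\rm(a)] Suppose that $F(\xi,\ell,c)>0$ for all open $\ell$ and all $c\in\U$. Let $0<\theta<\kappa$. If $H(0)$ is irreducible and $\kappa<\infty$, the value $\theta=\kappa$ is also allowed. There is $K$, depending also on $F$ and $\theta$, such that for all small $h$ and all $(x,\ell)\in(\xi,1)\times\M$,
\[
|V^h(x^h,\ell)-V(x,\ell)|\le K\Big[\e\Theta_h(x)+\Gamma_\theta(h)+\mathbf 1_{\M_0}(\ell)\Big(\frac h{x-\xi+h}\Big)^\theta\Big].
\]
\item[\rm(b)] Suppose that $\U=\{0\}$, $F\equiv1$, and $\kappa<\infty$. There are $\ell\in\M_0$ and $K$ such that, for all small $h$ with $x_{k_0}-\xi\ge h/2$ and all $x\in(\xi,1)$,
\[
V(x,\ell)-V^h(x^h,\ell)\ge\frac1K\Big(\frac h{x-\xi+h}\Big)^\kappa-Kh\Theta_h(x).
\]
\item[\rm(c)] For every cost satisfying {\rm(A)}, $V^h(x^h,\ell)\to V(x,\ell)$ uniformly on compact subsets of $(\xi,1)$.
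\end{itemize}
\end{thm}

\begin{rem}
The mesh condition in (b) says that the fractional part of $N\xi$ is at most $1/2$, which holds for infinitely many $N$. Thus the worst-case pointwise exponent, for Lipschitz costs that are positive at $\xi$, is $\min\{\kappa,1\}$. Taking $x=x_{k_0}$ in (b) shows that the unchanged chain need not converge uniformly. Theorems \ref{main} and \ref{tang}(c) together recover \cite[Theorem 3.6]{TY} for all parameters allowed by (A).
\end{rem}

\section{Examples}\label{sec:ex}

\begin{exm}
The first example of \cite{TY} has two regimes, with $\Lambda_{12}=\Lambda_{21}=1$, $\xi=0.02$, $\delta=0.05$, $\bar c=3$, and
\[
(\lambda_1,\mu_1,\gamma_1,\sigma_1)=(2,0.45,0.35,0),\qquad(\lambda_2,\mu_2,\gamma_2,\sigma_2)=(2.4,0.05,0.15,1).
\]
Its three costs are polynomials with $F\ge1$. Condition (B) holds and $g(\xi,1,\bar c)=1.16-\bar c<0$. Hence Theorem \ref{main} gives uniform errors $O(h)$ for the value and the feedback.

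If the treatment capacity is lowered to $\bar c<1.16$, eradication is impossible in regime 1. Then $V(x,1)\ge1/1.05$ for all $x>\xi$, so $V$ does not take its boundary value. The errors are still uniformly $O(h)$. At $\bar c=1.16$, regime 1 is tangent and $\kappa=26.25$, so the error in the value is $O(h)$ at each $x\in(\xi,1)$.
\end{exm}

\begin{exm}\label{ex:sharp}
Take one regime with $\lambda=\sigma=0$, $\mu+\gamma=\delta=1$, $\U=\{0\}$, and $\xi=1/2$. Let $N$ be even. Then $V(x)=x^{-1}\int_{1/2}^xF(y)\,dy$.

For $F\equiv1$ we have $V(x)=1-1/(2x)$ and $\Delta t=h/(1+x)$. Equation \eqref{dp} reads $\mathcal GV^h+e^{\Delta t}=0$, where
\[
\mathcal GZ(x)=-x\,\frac{Z(x)-Z(x-h)}h-\frac{e^{\Delta t}-1}{\Delta t}Z(x).
\]
For small $h$, Taylor's formula gives
\[
\mathcal GV+e^{\Delta t}=h\,\frac{2x^2-x-2}{4x^2(1+x)}+O(h^2)\le-\frac h9,\qquad\mathcal G(x-\tfrac12)\ge-2 .
\]
Thus $Z=h(x-\frac12)/18-(V-V^h)$ satisfies $\mathcal GZ\ge0$ and $Z(\frac12)=0$. It cannot have a positive maximum on the grid, so $V-V^h\ge h(x-\frac12)/18$ there. Order one is therefore best possible, even for a constant cost and a threshold on the grid.

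For $F(x)={\rm dist}(x,h\mathbb Z)^\vartheta$ with $0<\vartheta\le1$, we have $V^h=0$ and $V(x)\ge(x-\frac12)h^\vartheta/4$ on the grid. These costs are bounded in $C^{0,\vartheta}$ uniformly in $h$. Hence the order $\vartheta$ in \eqref{est1} cannot be improved uniformly over bounded sets of $C^{0,\vartheta}$ costs.
\end{exm}

\begin{exm}
Take one regime with $\sigma=0$, $\U=\{0\}$, $F\equiv1$, and $\mu+\gamma=\lambda(1-\xi)>0$. It is tangent, with $\kappa=\delta/(\lambda\xi)$. If $\kappa<1$, the error of $V^h$ at a fixed state has exact order $h^\kappa$ along the meshes of Theorem \ref{tang}(b). For $\lambda=2$, $\xi=0.1$, and $\delta=0.05$, this is $h^{1/4}$, while the corrected chain has error $O(h)$.
\end{exm}

\section{Further Remarks}\label{sec:rem}

The sign of $b(\xi,\ell,\bar c)$ in the noiseless regimes tells in advance whether the chain may need the correction. Our constants are not claimed to be uniform as a regime approaches tangency or as a nonzero $\sigma_\ell$ tends to zero. We have not determined whether the logarithm in $\Theta_h$ is necessary when (B) fails. The interpolation argument is one-dimensional, and we make no claim for the two-dimensional vaccination model of \cite[Section 4]{TY}.

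\appendix
\section{Proofs of Results}

Throughout, $h$ is small and $K$ denotes positive constants that may change from line to line. Until the proof of Theorem \ref{tang}, they depend only on the quantities listed in Theorem \ref{main}. Put $L=\e/h\ge1$, $u_k(\ell)=\widehat V^h(x_k,\ell)$, and $v_k(\ell)=V^h(x_k,\ell)$. We often omit $\ell$ and $c$, and write $a_k,b_k$ for the coefficients at $x_k$.

The constant $K_0=e^\delta\max F/\delta$ is a supersolution of both dynamic programming equations. The correction increases the right side of \eqref{dp} on nonnegative functions. Hence $0\le v\le u\le K_0$.

For $\ell\in\M_+$ and small $h$, the step to $x_{k_0-1}$ has probability zero under every control. So $u$ solves \eqref{dp} with the original probabilities if we adopt the convention
\[
u_{k_0-1}(\ell)=0\ \text{ for open }\ell,\qquad u_{k_0-1}(\ell)=u_{k_0}(\ell)\ \text{ for closed }\ell .
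\]
Let $A_k^\pm=a_k/(2h)+b_k^\pm$, and note that $A_N^+=0$. For a grid function $Z$, define
\[
\LL^cZ_k(\ell)=A_k^+\frac{Z_{k+1}-Z_k}h-A_k^-\frac{Z_k-Z_{k-1}}h+\sum_\iota\Lambda_{\ell\iota}Z_k(\iota).
\]
Then $\sum P^cZ=Z+\Delta t\,\LL^cZ$. Subtract $u_k$ from the bracket in \eqref{dp} and multiply by $e^{\delta\Delta t}/\Delta t$. This gives
\begin{equation}\label{E}
E_k(\ell,c):=(\LL^c-\delta)u_k+F(x_k,\ell,c)+\rho_k\ge0,\quad\text{with equality at each minimizer }c,
\end{equation}
where
\[
\rho_k=(e^{\delta\Delta t}-1)F-\Big(\frac{e^{\delta\Delta t}-1}{\Delta t}-\delta\Big)u_k,\qquad|\rho_k|\le Kh .
\]
The same relation holds for $v$, with $v_{k_0-1}=0$.

For $k_0\le k\le N$, put $p_k=(u_k-u_{k-1})/h$ and $r_k=(p_{k+1}-p_k)/h$, where $p_{N+1}=p_N$. Then
\begin{equation}\label{E2}
E_k=A_k^+p_{k+1}-A_k^-p_k+f_k=\tfrac12a_kr_k+b_k^+p_{k+1}-b_k^-p_k+f_k,
\end{equation}
where $f_k=F(x_k,\ell,c)+\sum_\iota\Lambda_{\ell\iota}u_k(\iota)-\delta u_k+\rho_k$ satisfies $|f_k|\le K$. We will use the following consequence of \eqref{E}. For $k_0\le k<N$, $\ell\in\M$, and $\vs=\pm1$,
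\begin{equation}\label{sel}
\vs(E_{k+1}-E_k)\ge0\quad\text{for some }c\in\U .
\end{equation}
Indeed, take a minimizer at $k$ if $\vs=1$, and a minimizer at $k+1$ if $\vs=-1$.

\begin{lem}\label{lip}
On $S_h$ we have $|p_k(\ell)|\le KL$. If $\ell$ is open, then also $u_k(\ell)\le K(x_k-\xi+h)$.
\end{lem}

\begin{proof}
Fix $\eta\in(0,(1-\xi)/2)$ with $\eta\max_\ell\sigma_\ell^2\le\delta/4$. Let $k_1$ be the largest index with $x_{k_1}\le1-\eta$.

Let $\ell\in\Mn$ and $k_0\le k\le k_1$. Since $a_k\ge1/K$, equality in \eqref{E} gives $|p_{k+1}-p_k|\le Kh(1+|p_k|+|p_{k+1}|)$. For small $h$ it follows that
\begin{equation}\label{gron}
|p_{k+1}-p_k|\le Kh\big(1+\min\{|p_k|,|p_{k+1}|\}\big).
\end{equation}
So the numbers $1+|p_k|$, $k_0\le k\le k_1$, are within a factor $e^K$ of each other. At least one of them is bounded. Indeed, if $p_kp_{k+1}\le0$ for some $k<k_1$, then \eqref{gron} gives $|p_k|\le1$. Otherwise the slopes have one sign, so $h\sum_{k=k_0}^{k_1}|p_k|=u_{k_1}\le K_0$, while $h(k_1-k_0+1)\ge(1-\xi)/4$. Thus $|p_k|\le K$ for $k_0\le k\le k_1$.

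Let $\ell\in\M_-$. Then $b(x,\ell,\bar c)\le b(\xi,\ell,\bar c)<0$ on $[\xi,1]$. Taking $c=\bar c$ in \eqref{E} gives $p_k\le K$ for all $k$. Also $p_{k_0}=u_{k_0}/h\ge0$. Summing the slope bounds and using $u\le K_0$ proves the second assertion. Since $p_{k_0}=0$ in closed regimes, we have $|p_{k_0}|\le K$ in every regime.

Now let $M=\max_{S_h}x_k|p_k(\ell)|$ be attained at $(k,\ell)$. We may assume $M>0$. If $k=k_0$, or if $\ell\in\Mn$ and $k\le k_1$, then $M\le K$. In the remaining cases, $k>k_0$ and $\sigma_\ell^2(1-x_{k-1})\le\delta/4+Kh$. Let $\vs$ be the sign of $p_k(\ell)$, and choose $c$ with $\vs(E_k-E_{k-1})\ge0$ by \eqref{sel}. We have $\vs p_j\le M/x_j$ for $k_0\le j\le N$, with equality at $j=k$. Since $A_N^+=0$, \eqref{E2} yields
\begin{equation}\label{mp}
0\le M[\psi(x_k)-\psi(x_{k-1})]+\vs(f_k-f_{k-1}),
\end{equation}
where
\[
\psi(x)=\frac{a/(2h)+b^+}{x+h}-\frac{a/(2h)+b^-}x=g-\frac{\sigma_\ell^2(1-x)^2}2+h\,\frac{\sigma_\ell^2(1-x)^2/2-g^+}{x+h}.
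\]
The function $g$ is nonincreasing in $x$, and the last term has Lipschitz constant at most $Kh$ on $[\xi,1]$. Therefore
\[
\psi(x_k)-\psi(x_{k-1})\le h\big(\sigma_\ell^2(1-x_{k-1})+Kh\big)\le\delta h/2 .
\]
By maximality, $\sum_\iota\Lambda_{\ell\iota}\vs p_k(\iota)\le0$. Hence $\vs(f_k-f_{k-1})\le K\e-\delta hM$. Now \eqref{mp} gives $M\le KL$, and $|p_k|\le M/\xi$ on $S_h$.
\end{proof}

By Lemma \ref{lip}, $|f_{k+1}-f_k|\le K\e$ for $k_0\le k<N$ and all $\ell,c$.

\begin{lem}\label{sec}
Let $\ell\in\Mn$ and $k_0\le k\le N$. Then $(1-x_k+h)|r_k|\le KL$. If $\mu_\ell+\gamma_\ell>0$, then $|r_k|\le KL$.
\end{lem}

\begin{proof}
For $k<N$ and fixed $c$,
\[
E_{k+1}-E_k=(\tfrac12a_{k+1}+hb_{k+1}^+)r_{k+1}-(\tfrac12a_k+hb_k^-)r_k+(b_{k+1}-b_k)p_{k+1}+f_{k+1}-f_k .
\]
By \eqref{sel} and Lemma \ref{lip}, there is a constant $K_1$ such that, for each such $k$ and $\vs=\pm1$, some $c$ satisfies
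\begin{equation}\label{rec}
(\tfrac12a_k+hb_k^-)\vs r_k\le(\tfrac12a_{k+1}+hb_{k+1}^+)\vs r_{k+1}+K_1\e .
\end{equation}

Fix $k$ and let $n=N-k$. If $n\le3$, the first assertion follows from $h|r_k|\le KL$. Suppose $n\ge4$. Choose $\vs$ with $\vs r_k=|r_k|$, and put $U_j=\frac12a_j\vs r_j$ and $m=k+\lfloor n/2\rfloor$. For $k\le j\le m$ we have $nh/2\le1-x_j\le nh$ and $b_j^+\le\lambda_\ell(1-x_j)$. Thus, for a constant $K_2$,
\[
(nh)^2/K\le a_j\le K(nh)^2,\qquad2hb_j^+/a_j\le K_2/n .
\]
If $k\le j<m$ and $U_j>K_1\e$, then \eqref{rec} gives $U_{j+1}\ge(1+K_2/n)^{-1}U_j-K_1\e$. Suppose that $U_k\ge2e^{K_2}K_1n\e$. By induction,
\[
U_j\ge(1+K_2/n)^{-(j-k)}U_k-(j-k)K_1\e\ge\tfrac12e^{-K_2}U_k>K_1\e,\qquad k\le j\le m .
\]
Consequently,
\[
KL\ge\vs(p_{m+1}-p_k)=h\sum_{j=k}^m\frac{2U_j}{a_j}\ge\frac{U_k}{Knh}.
\]
So $U_k\le KLnh$. The same bound holds if $U_k<2e^{K_2}K_1n\e$, since $\e=Lh$. Hence $nh|r_k|\le KL$, which proves the first assertion.

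If $\mu_\ell+\gamma_\ell>0$, choose $\eta'\in(0,1/2)$ and $\beta>0$ with $b\le-\beta$ on $[1-\eta',1]$ for all $c$. The first assertion covers $x_k<1-\eta'$. Let $k$ maximize $|r_k|$ among the other indices. Since $r_N=0$, we may assume $k<N$. Then $a_{k+1}\le a_k$, $b_{k+1}^+=0$, and $b_k^-\ge\beta$. So \eqref{rec} gives $h\beta|r_k|\le K_1\e$.
\end{proof}

\para{Proof of Theorems \ref{main} and \ref{corr}.}
The two chains coincide when $\M_0=\emptyset$, so it suffices to prove Theorem \ref{corr}. We show that
\begin{align}
J(x,\ell,C)&\ge\widehat V^h(x^h,\ell)-K\e\Theta_h(x)\quad\text{for every admissible }C,\label{low}\\
J(x,\ell,\widehat C^h)&\le\widehat V^h(x^h,\ell)+K\e\Theta_h(x).\label{up}
\end{align}
Together these imply both estimates.

\emph{Step 1: local test functions.}
For $k_0\le k\le N$, let $D_k=[x_{k-1},x_{k+1}]\cap[\xi,1]$. For $\ell\in\Mn$ and $y\in D_k$, put
\[
\phi_k(y,\ell)=u_k+\tfrac12(p_k+p_{k+1})(y-x_k)+\tfrac12r_k(y-x_k)^2 .
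\]
This function agrees with $u$ at the grid points of $D_k$. For $\ell\notin\Mn$ we use one of two choices.
\begin{itemize}
\item[(i)] For \eqref{low}, $\phi_k(\cdot,\ell)$ is the restriction to $D_k$ of the piecewise linear interpolant of $u_{k_0},\dots,u_N$. The interpolant is continued to $[\xi,x_{k_0}]$ with slope $p_{k_0}$ if $\ell\in\M_-$, and with slope $p_{k_0+1}$ if $\ell$ is closed. At grid points, $\phi_k'$ denotes the left derivative.
\item[(ii)] For \eqref{up}, evaluate $b_k$ at the minimizer that defines $\widehat C^h$ at $(k,\ell)$. Put $\phi_k(y,\ell)=u_k+p_{k+1}(y-x_k)$ if $b_k>0$, and $\phi_k(y,\ell)=u_k+p_k(y-x_k)$ if $b_k\le0$.
\end{itemize}
In all cases Lemma \ref{lip} gives
\begin{equation}\label{close}
|\phi_k'|\le KL,\qquad|\phi_k(y,\ell)-u_k(\ell)|\le K\e\quad\text{on }D_k .
\end{equation}
Define the residual
\[
R_k(y,\ell,c)=\tfrac12a\phi_k''+b\phi_k'+\sum_\iota\Lambda_{\ell\iota}\phi_k(y,\iota)-\delta\phi_k(y,\ell)+F(y,\ell,c),
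\]
where the first term is omitted for $\ell\notin\Mn$. By \eqref{close}, the sum of the last three terms differs from $f_k$ by at most $K\e$.

\emph{Step 2: a verification formula.}
Use choice (i) with an arbitrary admissible control $C$, or choice (ii) with $C=\widehat C^h$. Define $\nu(\cdot)$ as in Section \ref{sec:fb}. The reset times and $\tau$ are hitting times of a continuous process, hence predictable. The jump times of $\alpha$ are totally inaccessible. So, almost surely, $\alpha$ is constant near each finite reset time, and near $\tau$ if $\tau<\infty$.

The process $Y(t)=\phi_{\nu(t)}(I(t),\alpha(t))$ does not jump at resets before $\tau$. This is clear when $\phi_k$ interpolates $u$ at both neighbors of $x_k$. For choice (ii) in a noiseless regime, recall that $g$ is nonincreasing. If $b_k>0$, the drift is positive to the left of $x_k$, so a reset can occur only at $x_{k+1}$. If $b_k\le0$, the drift is nonpositive to the right of $x_k$, so a reset can occur only at $x_{k-1}$. In each case $\phi_k$ agrees with $u$ at the point reached.

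If $\tau<\infty$, then $\nu(\tau-)=k_0$, because $x_{k_0+1}>\xi+h$. Moreover, $\alpha(\tau)$ is open. Indeed, in a closed regime $\ell$ we have $\frac d{dt}(I-\xi)\ge-\lambda_\ell(I-\xi)$, so $\xi$ cannot be reached during a sojourn there. Lemma \ref{lip} and \eqref{close} now give $|Y(\tau-)|\le K\e$.

Between jumps of $(\nu,\alpha)$, apply It\^o's formula in noisy regimes and the chain rule in noiseless ones. The chain rule is valid for piecewise linear $\phi_k$, because $I$ is then Lipschitz in time and $\dot I=0$ almost everywhere on each level set. Compensate the jumps of $\alpha$, take expectations at $\tau\wedge T$, and let $T\to\infty$. All integrands are bounded for fixed $h$, so
\[
J(x,\ell,C)=Y(0)-\E[e^{-\delta\tau}Y(\tau-);\tau<\infty]+\E\int_0^\tau e^{-\delta t}R_\nu(I,\alpha,C)\,dt .
\]
Hence
\begin{equation}\label{ver}
\Big|J(x,\ell,C)-\widehat V^h(x^h,\ell)-\E\int_0^\tau e^{-\delta t}R_\nu(I,\alpha,C)\,dt\Big|\le K\e .
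\end{equation}
It remains to estimate $R_k(y,\ell,c)$ for $y\in(\xi,1)$ with $|y-x_k|<h$.

\emph{Step 3: noiseless regimes.}
For choice (ii) and the selected minimizer, $b_k\phi_k'+f_k=E_k=0$. Thus $|R_k|\le K\e$.

For choice (i), we claim that $R_k\ge-K\e$ for every $c$. Let $y\in(x_{j-1},x_j]$, so that $j\in\{k,k+1\}$. There are three cases.
\begin{itemize}
\item Suppose $j>k_0$, so that $\phi_k'(y)=p_j$. If $b(y)\le0$, then $b_j\le0$, and $R_k$ is within $K\e$ of $b_jp_j+f_j=E_j\ge0$. If $b(y)>0$, then $b_{j-1}>0$, and $R_k$ is within $K\e$ of $b_{j-1}p_j+f_{j-1}=E_{j-1}\ge0$.
\item Suppose $j=k_0$ and $\ell\in\M_-$. If $b(y)\le0$, argue as above. If $b(y)>0$, then $b(y)p_{k_0}\ge0$. Also $f_{k_0}\ge-Kh$, because $F\ge0$, $u\ge0$, and $u_{k_0}(\ell)\le Kh$.
\item Suppose $j=k_0$ and $\ell$ is closed. Then $b(\xi,\ell,c)\ge0$, so $|b(y)-b_{k_0}^+|\le Kh$. Since $p_{k_0}=0$ and $\phi_k'(y)=p_{k_0+1}$, the residual is within $K\e$ of $b_{k_0}^+p_{k_0+1}+f_{k_0}=E_{k_0}\ge0$.
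\end{itemize}
This proves the claim.

\emph{Step 4: noisy regimes.}
Here $\phi_k'(y)$ is within $\frac32h|r_k|$ of both $p_k$ and $p_{k+1}$. Comparing with \eqref{E2},
\[
|R_k-E_k|\le K\e+\tfrac12|a(y)-a_k|\,|r_k|+\tfrac32h|b_k|\,|r_k| .
\]
We have $|a(y)-a_k|\le Kh(1-x_k+h)$, $|b_k|\le b^-(y)+K(1-x_k+h)$, and $1-y+h\le2(1-x_k+h)$. By Lemma \ref{sec},
\begin{equation}\label{res}
|R_k-E_k|\le K\e\ \text{ under (B)},\qquad|R_k-E_k|\le K\e\Big(1+\frac{b^-(y)}{1-y+h}\Big)\ \text{ in general}.
\end{equation}
The function $\Upsilon(y)=\log(2/(1-y+h))$ is smooth and nonnegative on $[0,1]$. Since $b^+\le K(1-y)$ and $a\le K(1-y)^2$, it satisfies
\[
\tfrac12a\Upsilon''+b\Upsilon'\le K-\frac{b^-}{1-y+h}
\]
for all $\ell$ and $c$. For any admissible control, It\^o's formula gives
\begin{equation}\label{lyap}
\E\int_0^\infty e^{-\delta t}\frac{b^-(I,\alpha,C)}{1-I+h}\,dt\le\Upsilon(x)+K .
\end{equation}
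Recall that $E_k\ge0$ for all $c$, with equality at the minimizers. Inserting Step 3, \eqref{res}, and \eqref{lyap} into \eqref{ver} proves \eqref{low} and \eqref{up}. \hfill$\Box$

\para{Proof of Theorem \ref{tang}.}
By Theorem \ref{corr}, it suffices to estimate $z=u-v\ge0$. We use the boundary values $z_{k_0-1}(\ell)=u_{k_0}(\ell)$ for $\ell\in\M_0$, and $z_{k_0-1}(\ell)=0$ otherwise. For $\ell\in\M_+$ the boundary value does not enter $\LL^c$.

Let $\LL^*$ be $\LL^c$ with $c$ chosen at each node as a minimizer for $v$. By \eqref{E} for $u$ and $v$,
\begin{equation}\label{z}
(\LL^*-\delta)v\le-F+Kh,\qquad(\LL^*-\delta)z\ge-Kh\quad\text{on }S_h .
\end{equation}
We use the discrete maximum principle: if $(\LL^*-\delta)Z\ge0$ on $S_h$ and $Z_{k_0-1}\le0$, then $Z\le0$. It follows by evaluating at a positive maximum.

Put $d_k=x_k-\xi$. For $\theta>0$, define a decreasing sequence by
\[
\pi_{k_0}=1,\qquad\pi_{k-1}=\Big(1+\frac{\theta\xi h}{x_kd_k}\Big)\pi_k,\quad k_0\le k\le N .
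\]
We have $\xi/(x_jd_j)=1/d_j-1/x_j$ and $j-k_0<d_j/h\le j-k_0+1$. Summing logarithms gives $-\log\pi_k=\theta\log(k-k_0+1)+O(1)$. Hence
\begin{equation}\label{pi}
\frac1K\Big(\frac h{d_k+h}\Big)^\theta\le\pi_k\le K\Big(\frac h{d_k+h}\Big)^\theta\quad(k_0\le k\le N),\qquad h\sum_{k=k_0}^N\pi_k\le K\Gamma_\theta(h).
\end{equation}
For a vector $\zeta\ge0$ indexed by $\M_0$ and extended by zero to $\M$, let $W^1_k(\ell)=\zeta_\ell\pi_k$. For $\ell\in\M_0$ we have $b_k\ge-\lambda_\ell x_kd_k$, with equality at $c=\bar c$. Since $\pi$ is decreasing,
\begin{equation}\label{W1}
(\LL^c-\delta)W^1_k(\ell)\le[H(\theta)\zeta-\delta\zeta]_\ell\,\pi_k\quad(\ell\in\M_0),
\end{equation}
with equality at $c=\bar c$. In the other regimes only the switching term remains, so
\begin{equation}\label{W1b}
0\le(\LL^c-\delta)W^1_k(\ell)\le K\pi_k\quad(\ell\notin\M_0).
\end{equation}

(a) There is a positive vector $\zeta$ with $H(\theta)\zeta\le\delta\zeta$. If $\theta<\kappa$, take $\zeta=\int_0^\infty e^{-\delta t}e^{tH(\theta)}\mathbf 1\,dt$. If $\theta=\kappa$ and $H(0)$ is irreducible, take the Perron vector, noting that $s(\kappa)=\delta$. Scale $\zeta$ so that its entries are at least $1$. Define
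\[
W^2_k(\ell)=\mathbf 1_{\M_+}(\ell)\,h\sum_{j=k+1}^N\pi_j,\qquad W^3=\Phi(v),\qquad\Phi(y)=\int_0^y\Big(\frac h{h+t}\Big)^\theta dt .
\]
Both $W^2$ and $W^3$ take values in $[0,K\Gamma_\theta(h)]$. Choose $d_*>0$ such that, on $[\xi,\xi+d_*]$ and for all $c$, we have $b\ge1/K$ in $\M_+$ and $F\ge1/K$ in the open regimes. If $d_k>d_*$, then $\pi_k\le Kh^\theta\le K\Gamma_\theta(h)$.

For $\ell\in\M_+$, the spatial part of $\LL^*W^2$ is $-b_k^+\pi_{k+1}+b_k^-\pi_k$, where the first term is absent at $k=N$. Also $\pi_{k+1}\ge\pi_k/(1+\theta)$ for $k_0\le k<N$. Therefore
\[
(\LL^*-\delta)W^2\le-K^{-1}\mathbf 1_{\M_+}\pi+K\Gamma_\theta(h)\quad\text{on }S_h .
\]
The function $\Phi$ is concave, with $\Phi(0)=0$ and $0<\Phi'\le1$. So \eqref{z} gives
\[
(\LL^*-\delta)W^3\le\Phi'(v)(\LL^*-\delta)v\le-\Phi'(v)F+Kh .
\]
In open regimes, $v_k\le u_k\le K(d_k+h)$ by Lemma \ref{lip}, and hence $\Phi'(v_k)\ge\pi_k/K$. Adding the two estimates and using $F\ge0$,
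\[
(\LL^*-\delta)(W^2+W^3)\le-K^{-1}\mathbf 1_{\M\setminus\M_0}\pi+K\Gamma_\theta(h).
\]
By \eqref{z}, \eqref{W1}, and \eqref{W1b}, we can choose $K_3$ and then $K_4$ so large that
\[
W=K_0W^1+K_3(W^2+W^3)+K_4\Gamma_\theta(h)
\]
satisfies $(\LL^*-\delta)(z-W)\ge0$ on $S_h$. Since $\pi_{k_0-1}\ge1$ and $u\le K_0$, we also have $z_{k_0-1}\le W_{k_0-1}$. The maximum principle gives $0\le z\le W$. Now \eqref{pi}, the inequality $x^h\ge x$, and Theorem \ref{corr} prove (a).

(b) Take $\theta=\kappa$ and a nonzero $\zeta\ge0$ with $H(\kappa)\zeta=\delta\zeta$. There is only one control. So \eqref{W1} is an equality, and $(\LL^*-\delta)W^1\ge0$ on $S_h$. Likewise \eqref{E} is an equality for both $u$ and $v$, so $(\LL^*-\delta)z\le Kh$.

For $\ell\in\M_0$ we have $b_{k_0}^+=0$ and $p_{k_0}=0$, hence $f_{k_0}=0$. This gives $(\delta-\Lambda_{\ell\ell})u_{k_0}(\ell)\ge1-Kh$, so $z_{k_0-1}(\ell)\ge1/K$. The mesh condition gives $\pi_{k_0-1}\le1+2\kappa$. For a large constant $K_5$, the maximum principle therefore applies to $W^1/K_5-K_5h-z$. It yields $z\ge W^1/K_5-K_5h$. Choose $\ell$ with $\zeta_\ell>0$. Since $x^h-\xi+h\le2(x-\xi+h)$, assertion (b) follows from \eqref{pi} and Theorem \ref{corr}.

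(c) Let $\chi>0$. Replacing $F$ by $F+\chi$ increases each of $u$ and $v$ by an amount between $0$ and $\chi e^\delta/\delta$, by the supersolution argument that gave $K_0$. The bound $z\le W$ from (a) applies to the cost $F+\chi$. Hence, for the original cost and each $d>0$,
\[
\limsup_{h\to0}\ \max_{x_k\ge\xi+d,\ \ell\in\M}z_k(\ell)\le\chi e^\delta/\delta .
\]
Let $\chi\to0$ and apply Theorem \ref{corr}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BJ} G. Barles and E.R. Jakobsen, Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations, {\it Math. Comp.} 76 (2007), 1861--1893.

\bibitem{BP} A. Berman and R.J. Plemmons, {\it Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{DK} H. Dong and N.V. Krylov, The rate of convergence of finite-difference approximations for parabolic Bellman equations with Lipschitz coefficients in cylindrical domains, {\it Appl. Math. Optim.} 56 (2007), 37--66.

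\bibitem{Gray11} A. Gray, D. Greenhalgh, L. Hu, X. Mao, and J. Pan, A stochastic differential equation SIS epidemic model, {\it SIAM J. Appl. Math.} 71 (2011), 876--902.

\bibitem{Gray12} A. Gray, D. Greenhalgh, X. Mao, and J. Pan, The SIS epidemic model with Markovian switching, {\it J. Math. Anal. Appl.} 394 (2012), 496--516.

\bibitem{In} D. Inoue, N. Hamamuki, Y. Ito, T. Kashiwabara, N. Saito, and H. Yoshida, Convergence analysis of an upwind finite-difference scheme for Hamilton--Jacobi--Bellman equations, arXiv:2301.06415.

\bibitem{Kr} N.V. Krylov, The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients, {\it Appl. Math. Optim.} 52 (2005), 365--399.

\bibitem{KD} H.J. Kushner and P. Dupuis, {\it Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, New York, 2001.

\bibitem{PRR} A. Picarelli, C. Reisinger, and J. Rotaetxe Arto, Some regularity and convergence results for parabolic Hamilton--Jacobi--Bellman equations in bounded domains, arXiv:1710.11284.

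\bibitem{PR} S. Pradhan and D. Rathia, On the approximation of optimal control in regime-switching diffusions, arXiv:2607.07896.

\bibitem{SY} Q.S. Song and G. Yin, Rates of convergence of numerical methods for controlled regime-switching diffusions with stopping times in the costs, {\it SIAM J. Control Optim.} 48 (2009), 1831--1857.

\bibitem{SYZ} Q.S. Song, G. Yin, and Z. Zhang, Numerical methods for controlled regime-switching diffusions and regime-switching jump diffusions, {\it Automatica} 42 (2006), 1147--1157.

\bibitem{Ta} Q. Tang, Comparison principle and semi-Lagrangian methods for a Hamilton--Jacobi--Bellman system with recursive utility, arXiv:2611.02763.

\bibitem{TY} K. Tran and G. Yin, Optimal control and numerical methods for hybrid stochastic SIS models, arXiv:2101.03261.

\bibitem{XY} H. Xu and X. Yue, Error bounds for boundary-stopped positive cubature schemes for degenerate Hamilton--Jacobi--Bellman equations, arXiv:2609.17186.

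\end{thebibliography}

\end{document}
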